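\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\bm{t}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\allowdisplaybreaks
\title{\bf The Price of an Unknown Graph for Variable Selection in Multivariate Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ observations of $q$ responses that depend on $s$ out of $p$ covariates, through $K$ spline terms each. The errors follow a decomposable Gaussian graphical model with small cliques. We determine how much signal is needed to select the covariates, with no condition on the eigenvalues of the covariance or the strengths of the edges. For orthogonal designs and a known covariance, the sharp threshold for the squared Mahalanobis signal is $\rho_0=2\sqrt{Kq}(\sqrt{\log p}+\sqrt{\log s})$. We prove that the threshold is unchanged when only the graph is known. When the graph is also unknown, it becomes $\rho_0+q\sqrt K/n$, up to logarithmic factors in the second term, and a polynomial time rule attains it for bounded cliques. So an unknown graph costs nothing, not even a constant, until $q$ is about $n^2$. Beyond that point it costs a factor of about $\sqrt q/n$, already for forests. Without decomposability no finite signal suffices there, even for a known graph of degree three.
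\end{abstract}

\noindent\textbf{Keywords:} Decomposable graph; Gaussian graphical model; Hub nodes; Minimax threshold; Seemingly unrelated regression; Variable selection.

\section{Introduction}

A Gaussian graphical model (GGM) records the conditional dependence among a set of responses through the zeros of their precision matrix. When the graph is decomposable, the likelihood factors over its cliques, and the hyper-inverse Wishart (HIW) prior of Dawid and Lauritzen (1993) is conjugate. In many studies the responses also depend on covariates. Protein levels, for example, form a network and are driven by a few mRNA levels, and the main goal is to find those drivers.

Bhadra and Mallick (2013) treated this problem by selecting the covariates and the residual graph jointly. Niu, Guha, De, Bhadra, Baladandayuthapani and Mallick (2020), whose model we use, added splines and a matrix $g$-prior. They argued that sharing covariates across responses strengthens the signal, and that the two selection problems help each other. They then proved, for fixed $q$, that variable selection is consistent under \emph{every} decomposable graph, right or wrong. At that level of resolution the graph plays no role. This leaves open the question behind the joint model: when there are many responses, how much does variable selection lose because the graph is unknown?

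To our knowledge this question has not been answered. Ning, Jeong and Ghosal (2020) and Samanta, Khare and Michailidis (2022) give high dimensional consistency results for multivariate regression under eigenvalue bounds on the covariance. Niu, Pati and Mallick (2021) prove graph selection consistency for $q=O(n^\alpha)$, $\alpha<1/3$, when the edges are strong enough. Necessary and sufficient conditions for selecting groups of variables are available when the noise covariance is known (Ingster and Stepanova, 2014; Butucea et al., 2023). Tests of Hotelling type can use a given ordering or graph (Li, Qiu and Li, 2017; Jin and Wang, 2021). Eigenvalue bounds hide the issue that concerns us, since they make the Mahalanobis and Euclidean norms equivalent. We assume none.

We show that the answer changes at $q\approx n^2$. Below this point one can select as well as an oracle who knows the covariance, including the leading constant. This range extends far beyond $q=o(n)$, where the error distribution can be learned. Above this point every method, and hence every posterior, loses a factor of about $\sqrt q/n$. The loss is due to the graph alone, because it disappears when the graph is given and all its parameters remain unknown. The hard instances are forests with about $\sqrt q$ hub nodes whose locations cannot be found.

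The upper bound builds on two earlier ideas. Kelner, Koehler, Meka and Rohatgi (2021) used the sparse Cholesky factors given by recursive separators to whiten sparse vectors when the graph is known. Chechetka and Guestrin (2007), following Narasimhan and Bilmes (2004), searched for separators by testing small sets. Our signals are dense, and the fitted whitening can be badly wrong in some directions. The main step is Lemma \ref{global}, which shows that a large signal lost by the whitening must be visible in a single whitened coordinate.

Section 2 describes the model and Section 3 the selection rule. Section 4 contains the main results and Section 5 a discussion. Longer proofs are in the appendices.

\section{The Model}

\subsection{Decomposable graphs}
For a graph $G$ on $\{1,\dots,q\}$, let $\cS(G)$ be the set of positive definite $\Sigma$ with $(\Sigma^{-1})_{uv}=0$ for all nonadjacent $u\ne v$. For $w\ge1$, let $\cS_w$ be the union of $\cS(G)$ over all decomposable $G$ whose cliques have at most $w+1$ vertices. It contains every model of treewidth at most $w$. The case $w=1$ is that of forests.

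We use two standard properties of such a graph (Lauritzen, 1996; Robertson and Seymour, 1986). First, its vertices have a perfect ordering, in which each $v$ depends on its predecessors only through a set $\pa(v)$ of at most $w$ of them. Second, every vertex set $V$ has a \emph{balanced separator}: a set $S^*$ of at most $w+1$ vertices such that each component of $G\setminus S^*$ contains at most $|V|/2$ vertices of $V$.

Write $\Sigma_{T|S}$ for the conditional covariance of the coordinates $T$ given the coordinates $S$. Write $A\approx_\epsilon A'$ if $e^{-\epsilon}A\preceq A'\preceq e^{\epsilon}A$. This relation passes to principal submatrices and Schur complements, and its errors add under composition. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Covariate adjusted GGMs}
As in Niu et al.\ (2020), we observe
\begin{equation}\label{model}
Y=UB+E=\sum_{j=1}^pU_jB_j+E,\qquad E\sim \mathrm{MN}_{n\times q}(0,I_n,\Sigma).
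\end{equation}
The fixed $n\times K$ matrix $U_j$ is the spline basis of covariate $j$, normalized so that $U_j^TU_j=I_K$. The true model is $\bt=\{j:B_j\neq0\}$. Let $P_{\ba}$ be the projection on the span of the $U_j$, $j\in\ba$, and let $P_{-j}$ be the projection for all covariates except $j$. Let $\kappa_U$ be the ratio of the largest to the smallest eigenvalue of $U^TU$.

For a matrix $M$ with $q$ columns, $M_v$ is its $v$th column and $\|M\|_\Sigma^2=\tr(M\Sigma^{-1}M^T)$. The \emph{signal} of covariate $j$ is
\[
\lambda_j=\|(I_n-P_{-j})U_jB_j\|_\Sigma^2 .
\]
It is twice the Kullback--Leibler divergence from the truth to the nearest model that has the same $\Sigma$ and omits $j$.

Suppose $U$ has full column rank. Let $Z_j$ be the $K\times q$ matrix of coordinates of $Y$ in an orthonormal basis of the range of $(I_n-P_{-j})U_j$. Its rows are independent with covariance $\Sigma$, and $\|\EE Z_j\|_\Sigma^2=\lambda_j$. The coordinates of $Y$ orthogonal to $U$ give $n-pK$ \emph{residual rows}. They are independent $N_q(0,\Sigma)$ vectors, independent of all the $Z_j$.

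\section{The Search Algorithm}

The rule depends on $w$, but not on $s$ or the signal level. Put $\ell=(w+1)\log(pq)$ and
\[
h=(w+1)(\lfloor\log_2q\rfloor+1),\qquad d=2w+2,\qquad \epsilon=\ell^3/\sqrt n,\qquad D=\ell^{17}q/n .
\]
Note that $h\le C\ell$. We have not optimized the powers of $\ell$. Divide the residual rows into two halves. For $|T|\le2h$, let $\hat\Sigma_T$ be the sample covariance of the coordinates $T$ in the first half, and compute $\hat\Sigma_{T|S}$ from $\hat\Sigma_{T\cup S}$.

\subsection{Searching for a graph}
Say that $T$ \emph{splits given} $S$ if, for some partition of $T$ into two nonempty parts, $\hat\Sigma_{T|S}$ is $\approx_{4\epsilon}$ its own block diagonal part. The following recursion starts with the call $(V,S)=(\{1,\dots,q\},\emptyset)$.
\begin{itemize}
\item For each $S_0\subseteq V$ with $0\le|S_0|\le w+1$, form the finest partition of $V\setminus S_0$ with this property: every $T\subseteq V\setminus S_0$ with $2\le|T|\le d$ that does not split given $S\cup S_0$ lies within one part.
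\item Choose an $S_0$ for which all parts have size at most $|V|/2$, and order it. The ancestors $\an(v)$ of $v\in S_0$ are the vertices of $S$ and the earlier vertices of $S_0$.
\item Make the call $(V',S\cup S_0)$ for each part $V'$.
\end{itemize}
Let row $v$ of the $q\times q$ matrix $W$ give the standardized residual of coordinate $v$ on $\an(v)$, computed from $\hat\Sigma_{\an(v)\cup\{v\}}$. If some call finds no admissible $S_0$, set $W=I_q$. Ancestry is transitive and $|\an(v)|<h$, so both $W$ and $W^{-1}$ have at most $h$ nonzero entries in each row. Given the local covariances, the search takes $q^{O(w)}$ operations.

\subsection{Searching for the covariates}
Given an $r\times q$ matrix $Z$ and an $m\times q$ matrix $R$, define
\[
Q_v=\|(ZW^T)_v\|^2-\frac rm\|(RW^T)_v\|^2,\qquad Q=\sum_{v=1}^qQ_v .
\]
For $x>0$ put $r'=r(1+r/m)$ and $x'=x+\log q$. The test $\Phi_x(Z,R)$ rejects if
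\[
Q>c_1(x):=2(\sqrt q+D+1)\sqrt{r'x}+2(D+2)x
\quad\text{or}\quad
\max_vQ_v>c_2(x):=4\sqrt{r'x'}+4x' .
\]
Let $R$ be the second half of the residual rows and $x=\log p+\sqrt{\log p}$. We select
\[
\hat\bt=\{j:\Phi_x(Z_j,R)\text{ rejects}\}.
\]

\subsection{Relation to the choice of $g$}
For an orthogonal design and a given $\Sigma$, the log Bayes factor for including $j$ under the matrix $g$-prior is
\[
\frac g{2(1+g)}\|Z_j\|_\Sigma^2-\frac{Kq}2\log(1+g).
\]
So $Q$ is a recentered and rescaled log Bayes factor, evaluated at $\Sigma^{-1}=W^TW$. The leading term $2\sqrt{Kq\log p}$ of $c_1$ corresponds to prior odds $1/p$ and $g=2\sqrt{\log p/(Kq)}$. With the customary $g=n$, this Bayes factor favors inclusion only once $\lambda_j$ is of order $Kq\log n$.

\section{Variable Selection Consistency}

\begin{definition}\textnormal{\textbf{(selection risk)}}
For a class $\cS$ of covariance matrices, let $\cR(\rho,\cS)=\inf\sup\Pr(\tilde\bt\ne\bt)$. The infimum is over all selectors $\tilde\bt$, possibly randomized. The supremum is over all $\Sigma\in\cS$ and all $B$ with $|\bt|\le s$ and $\lambda_j\ge\rho$ for every $j\in\bt$.
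\end{definition}

All dimensions may depend on $n$, and limits are taken as $n\to\infty$.

\begin{condition}\label{c1} $p\to\infty$, $q\to\infty$ and $\ell\le n^{1/20}$.\end{condition}
\begin{condition}\label{c2} $U$ has full column rank, $pK\le n/2$ and $1\le s\le p/2$.\end{condition}
\begin{condition}\label{c3} $\log p=o(Kq)$.\end{condition}

Condition \ref{c1} allows $q$ to grow faster than any power of $n$. Condition \ref{c2} covers the regime $p=o(n)$, $K$ fixed, of Niu et al.\ (2020). Condition \ref{c3} says that there are many responses. Theorem \ref{largep} treats designs that need not satisfy the last two conditions. Define
\[
\rho_0=2\sqrt{Kq}\,\big(\sqrt{\log p}+\sqrt{\log s}\big),\qquad \rho_1=\frac{q\sqrt K}{n},
\]
and fix $\eta\in(0,1)$. The first lemma says that the search makes the responses pairwise almost uncorrelated.

\begin{lemma}\label{local}
Assume Condition \ref{c1}, $\Sigma\in\cS_w$, and $\hat\Sigma_T\approx_\epsilon\Sigma_T$ for all $|T|\le2h$. For large $n$, every entry of $W\Sigma W^T-I_q$ is at most $\epsilon'=\ell^6/\sqrt n$ in absolute value.
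\end{lemma}
\begin{proof} The proof is in Appendix 1. \end{proof}

A general matrix with entries of size $\epsilon'$ can have squared Frobenius norm $q^2\epsilon'^2$. The next lemma saves a factor of about $q$, and also controls every individual signal.

\begin{lemma}\label{global}
Let $\Sigma\in\cS_w$, and let $W$ and $W^{-1}$ have at most $h$ nonzero entries in each row. Put $\Gamma=W\Sigma W^T$. Suppose all entries of $\Gamma-I_q$ are at most $\epsilon'\le1/(2h^2)$ in absolute value. Then
\begin{equation}\label{jeff}
\tr\Gamma+\tr\Gamma^{-1}-2q\le4h^4\epsilon'^2q,
\end{equation}
and for every matrix $M$ with $q$ columns,
\begin{equation}\label{signal}
\big|\,\|M\|_\Sigma-\|MW^T\|_F\big|\le2h^4\epsilon'\sqrt q\,\max_v\|(MW^T)_v\| .
\end{equation}
\end{lemma}
\begin{proof}
Remove balanced separators recursively from the true graph, and define ancestors as in Section 3.1. By the Markov property, the standardized population residuals of the vertices on their ancestors are independent. Hence $\Sigma=LL^T$, where $L$ and $L^{-1}$ have at most $h$ nonzero entries in each row. Put $A=WL$ and $\Psi=A^{-1}$. Both have at most $h^2$ nonzero entries in each row, and $\Gamma=AA^T$.

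Each row $\psi$ of $\Psi$ satisfies $1=\psi\Gamma\psi^T\ge(1-h^2\epsilon')\|\psi\|^2$, so $\|\psi\|_1\le\sqrt2h$. Consider
\[
\Delta=A^T-\Psi=\Psi(\Gamma-I_q).
\]
The first expression shows that $\Delta$ has at most $2h^2q$ nonzero entries. The second shows that each is at most $\sqrt2h\epsilon'$ in absolute value. Since $\|\Delta\|_F^2=\tr\Gamma+\tr\Gamma^{-1}-2q$, this proves (\ref{jeff}).

Now let $X=ML^{-T}$, $N=MW^T=XA^T$ and $\tau=\max_v\|N_v\|$. Then $\|X\|_F=\|M\|_\Sigma$. From $X=N\Psi^T$ we get $\|X_u\|\le\sqrt2h\tau$, and
\[
\|N\|_F^2-\|X\|_F^2=\sum_{u,v}\Delta_{uv}\langle X_u,N_v\rangle .
\]
In absolute value, the pairs with $\Psi_{uv}\ne0$ contribute at most $\sqrt2h^3\epsilon'\tau\sum_u\|X_u\|$. The pairs with $A_{vu}\ne0$ contribute at most $2h^4\epsilon'\tau\sum_v\|N_v\|$. The total is at most $2h^4\epsilon'\tau\sqrt q\,(\|X\|_F+\|N\|_F)$, which gives (\ref{signal}).
\end{proof}

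\begin{lemma}\label{test}
Assume Condition \ref{c1} and $\Sigma\in\cS_w$, and let $n$ be large. Fix an output $W$ of the search that satisfies the conclusion of Lemma \ref{local}. Let $Z\sim\mathrm{MN}(M,I_r,\Sigma)$ and $R\sim\mathrm{MN}(0,I_m,\Sigma)$ be independent, with $r\le m$. If $M=0$, then $\Phi_x(Z,R)$ rejects with probability at most $2e^{-x}$. It rejects with probability at least $1-e^{-y}$ if $0<y\le x$, $0<\delta<1$ and
\begin{equation}\label{power}
(1-\delta)^2\|M\|_\Sigma^2\ge2\sqrt{r'q}\,(\sqrt x+\sqrt y)+\frac C\delta\Big(1+\frac{\ell^{20}q}n\Big)\big(\sqrt{rx'}+x'\big).
\end{equation}
\end{lemma}
\begin{proof} The proof is in Appendix 2. \end{proof}

The next two lemmas are lower bounds. The first is the classical one for known noise.

\begin{lemma}\label{oracle}
Under Conditions \ref{c1}--\ref{c3}, if $\kappa_U\rho\le(1-\eta)\rho_0$, then $\cR(\rho,\{\Sigma\})\to1$ for any positive definite $\Sigma$.
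\end{lemma}

\begin{lemma}\label{hub}\textnormal{\textbf{(hidden hubs)}}
Under Conditions \ref{c1} and \ref{c2}, if $\kappa_U\rho\le\rho_1/32$, then $\cR(\rho,\cS_1)\to1$.
\end{lemma}
\begin{proof} Both lemmas are proved in Appendix 3. \end{proof}

\begin{theorem}\label{main}\textnormal{\textbf{(unknown graph)}}
Assume Conditions \ref{c1}--\ref{c3}.
\begin{enumerate}
\item[(a)] If $\rho\ge(1+\eta)\rho_0+\ell^{22}\rho_1$, then $\cR(\rho,\cS_w)\to0$, and the rule $\hat\bt$ achieves this.
\item[(b)] If $\kappa_U\rho\le\max\{(1-\eta)\rho_0,\ \rho_1/32\}$, then $\cR(\rho,\cS_w)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) follows from Lemmas \ref{oracle} and \ref{hub}. For (a), recall that the singular values of an $m\times k$ standard Gaussian matrix lie in
\begin{equation}\label{sv}
\big[\sqrt m-\sqrt k-u,\ \sqrt m+\sqrt k+u\big]
\end{equation}
with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u^2=10h\log q$ and a union bound over $T$. Then the hypothesis of Lemma \ref{local} holds with probability tending to one.

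Condition on $W$ and apply Lemma \ref{test} with $r=K$, $x=\log p+\sqrt{\log p}$ and $y=\log s+\sqrt{\log p}$. Since $K/m\to0$, the first term on the right of (\ref{power}) is $(1+o(1))\rho_0$. For fixed $\delta$, the second is $o(\rho_0)+O(\ell^{21}\rho_1)$. So (\ref{power}) holds for every $j\in\bt$ if $\delta$ is small enough. The conditional error probability is at most $2pe^{-x}+se^{-y}=3e^{-\sqrt{\log p}}\to0$.
\end{proof}

A posterior that concentrates on $\bt$ gives a consistent selector through its mode. So part (b) limits every Bayesian procedure, whatever its prior. The next result identifies the graph as the cause of the term $\rho_1$.

\begin{theorem}\label{known}\textnormal{\textbf{(known graph)}}
Assume Conditions \ref{c1}--\ref{c3}, and let $G$ be decomposable with cliques of size at most $w+1$. If $\rho\ge(1+\eta)\rho_0$, then $\cR(\rho,\cS(G))\to0$.
\end{theorem}
\begin{proof} The proof is in Appendix 2. \end{proof}

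\begin{corollary}\textnormal{\textbf{(the transition at $q\approx n^2$)}}
Assume Conditions \ref{c1}--\ref{c3} and $\kappa_U\to1$.
\begin{enumerate}
\item[(a)] If $q\le n^2/\ell^{44}$, then $\rho_0$ is the sharp threshold whether one knows $\Sigma$, only the graph, or neither.
\item[(b)] If $q/(n^2\log p)\to\infty$, then $\rho_0$ remains the sharp threshold for a known graph, but no constant multiple of $\rho_0$ suffices for an unknown one.
\item[(c)] If $q=n^\alpha$ with $\alpha>0$ fixed and $w=n^{o(1)}$, the threshold for an unknown graph is $\sqrt K\,n^{\max(\alpha/2,\,\alpha-1)+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $\ell^{22}\rho_1\le\sqrt{Kq}=o(\rho_0)$. In (b), $\rho_1/\rho_0\to\infty$. In (c), $\ell=n^{o(1)}$. Now apply Lemma \ref{oracle} and Theorems \ref{main} and \ref{known}.
\end{proof}

The same rate, up to a constant and an additive $\log p$, can be reached with more covariates than observations. The signal condition below is a Mahalanobis version of the identifiability condition of Niu et al.\ (2020). The selector searches over subsets of covariates and is no longer polynomial in $s$.

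\begin{theorem}\label{largep}\textnormal{\textbf{(arbitrary designs)}}
Assume Condition \ref{c1} and $s(K+\log p)\le\sqrt n$, and let $U$ be arbitrary. Let
\[
\rho\ge C\big(\sqrt{Kq\log p}+\log p\big)+\ell^{22}\rho_1 .
\]
There is a selector whose error probability tends to zero uniformly over all $\Sigma\in\cS_w$ and all $B$ with $|\bt|\le s$ such that $\|(I_n-P_{\ba})UB\|_\Sigma^2\ge\rho\,|\bt\setminus\ba|$ whenever $|\ba|\le s$.
\end{theorem}
\begin{proof} The proof is in Appendix 2. \end{proof}

Finally, sparsity of the graph cannot replace decomposability with small cliques.

\begin{theorem}\label{cubic}\textnormal{\textbf{(non-decomposable graphs)}}
Let $U$ have full column rank and let $q\ge(n+1)(n+2)$. There is a graph $G$ of maximum degree three such that $\cR(\rho,\cS(G))\ge1-1/p$ for every $s\geq1$ and every finite $\rho>0$.
\end{theorem}
\begin{proof} The proof is in Appendix 3. \end{proof}

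\section{Further Discussion}

The insensitivity to the graph that Niu et al.\ (2020) found for fixed $q$ has a quantitative counterpart. The graph need not be known or recoverable for optimal variable selection, provided $q$ is below about $n^2$. Beyond that point, prior knowledge of the network is worth a polynomial factor in signal.

Three questions remain. The bounds on the second term differ by a power of $\ell$, so the transition is located only up to logarithmic factors and powers of $w$. Our rule uses a Bayes factor at a fitted covariance together with a coordinatewise scan, and we have not shown that the full HIW posterior attains the threshold. Lastly, the lower bound uses hubs of degree about $\sqrt q$, and the price may be smaller for decomposable graphs of bounded degree.

\begin{thebibliography}{99}\small
\bibitem{bm} Bhadra, A. and Mallick, B. K. (2013). Joint high-dimensional Bayesian variable and covariance selection with an application to eQTL analysis. \emph{Biometrics} 69, 447--457.
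\bibitem{bi} Birg\'e, L. (2001). An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, IMS, 113--133.
\bibitem{bu} Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51. arXiv:2112.15042.
\bibitem{cg} Chechetka, A. and Guestrin, C. (2007). Efficient principled learning of thin junction trees. \emph{NIPS}.
\bibitem{ds} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.
\bibitem{dl} Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21, 1272--1317.
\bibitem{fo} Fomin, F. V., Lokshtanov, D., Misra, N. and Saurabh, S. (2012). Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. \emph{FOCS}.
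\bibitem{is} Ingster, Yu. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199, 184--201.
\bibitem{jw} Jin, J. and Wang, Y. (2021). A powerful test for differentially expressed gene pathways via graph-informed structural equation modeling. arXiv:2105.07570.
\bibitem{ke} Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\bibitem{lm} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem{la} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem{lq} Li, J., Qiu, Y. and Li, L. (2017). A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.
\bibitem{nb} Narasimhan, M. and Bilmes, J. (2004). PAC-learning bounded tree-width graphical models. \emph{UAI}. arXiv:1207.4151.
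\bibitem{ng} Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. \emph{Bernoulli} 26, 2353--2382.
\bibitem{ni} Niu, Y., Guha, N., De, D., Bhadra, A., Baladandayuthapani, V. and Mallick, B. K. (2020). Bayesian variable selection in multivariate nonlinear regression with graph structures. arXiv:2010.14638.
\bibitem{np} Niu, Y., Pati, D. and Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. \emph{Bernoulli} 27. arXiv:1901.04134.
\bibitem{rs} Robertson, N. and Seymour, P. D. (1986). Graph minors II. Algorithmic aspects of tree-width. \emph{J. Algorithms} 7, 309--322.
\bibitem{sk} Samanta, S., Khare, K. and Michailidis, G. (2022). A generalized likelihood based Bayesian approach for scalable joint regression and covariance selection in high dimensions. arXiv:2201.05653.
\end{thebibliography}

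\section*{Appendix 1}

We prove Lemma \ref{local}. Let $G$ be a decomposable graph with cliques of size at most $w+1$ and $\Sigma\in\cS(G)$. Write $I(T;T'|S)$ for conditional mutual information under $N_q(0,\Sigma)$. It equals $-\frac12\sum_i\log(1-r_i^2)$, where the $r_i$ are the canonical correlations of $T$ and $T'$ given $S$. This gives two facts.
\begin{enumerate}
\item[(F1)] If $I(T;T'|S)\le J$, then $r_i^2\le2J$ for all $i$, and $\Sigma_{T|S\cup T'}\approx_{2J}\Sigma_{T|S}$.
\item[(F2)] Suppose $\Sigma_{T\cup T'|S}$ is $\approx_\delta$ a matrix that is block diagonal for $(T,T')$, with $\delta\le1/4$. Then it is $\approx_{2\delta}$ its own block diagonal part. So $r_i\le2\delta$ and $I(T;T'|S)\le4|T|\delta^2$.
\end{enumerate}

\medskip\noindent\emph{Step 1: closed sets.} Call $X$ \emph{closed} if its marginal law is Markov for some decomposable graph with cliques of size at most $d$. Every set $A$ lies in a closed set of size at most $2(w+1)|A|$. We show this with the least common ancestor closure (Fomin et al., 2012).

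Root a junction tree of $G$. For each vertex of $A$ mark one clique containing it, and then mark all least common ancestors of marked cliques. At most $2|A|$ cliques are marked. Let $X$ be their union. The marked cliques form a tree in which the parent $\mathsf C^+$ of $\mathsf C$ is its nearest marked ancestor; at the top put $\mathsf C^+=\emptyset$. Each component of unmarked cliques is adjacent to one marked clique or to a pair $\mathsf C,\mathsf C^+$. Two vertices of $X$ are adjacent in the marginal graph only if some path of $G$ joins them with its interior outside $X$. By the running intersection property they then lie in a common set $\mathsf C\cup\mathsf C^+$. These sets form a tree decomposition, and making each of them complete gives the required graph.

\medskip\noindent\emph{Step 2: an invariant.} Fix a closed set $X$ with $|X|\le8(w+1)h$. We claim that every call $(V,S)$ made at depth $i$, with $S\subseteq X$, satisfies
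\begin{equation}\label{inv}
I\big(X\cap V;\ X\setminus(V\cup S)\,\big|\,S\big)\le196\,i\,|X|\,d^3\epsilon^2 .
\end{equation}
Since $i\le\log_2q$ and $d\le h$, the right side is at most $J:=Ch^5\epsilon^2$. By Condition \ref{c1}, $2J\le\epsilon$ for large $n$.

The claim is trivial for $i=0$. Suppose it holds for $(V,S)$, and let $(V',S')$ be a child call with $S'=S\cup S_0\subseteq X$. Put $X_0=X\setminus(V\cup S)$, $X_1=X\cap V'$ and $X_2=(X\cap V)\setminus(V'\cup S_0)$. By the chain rule,
\[
I(X_1;X_0\cup X_2|S')\le I(X\cap V;X_0|S)+I(X_1;X_2|S'\cup X_0).
\]
Given $S'\cup X_0$, the law of $X_1\cup X_2$ is Markov for an induced subgraph of the graph of $X$. Take a perfect ordering of this subgraph, and let $T_v$ consist of $v$ and its parents, so that $|T_v|\le d$. The conditional entropy of $X_1\cup X_2$ is the sum of the conditional entropies of the vertices given their parents. The conditional entropies of $X_1$ and $X_2$ add up to at most the same sum with only the parents on the vertex's own side. Therefore
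\begin{equation}\label{chain}
I(X_1;X_2|S'\cup X_0)\le\sum_vI(T_v\cap X_1;\ T_v\cap X_2\,|\,S'\cup X_0).
\end{equation}

Any subset $T$ of $T_v$ that meets two parts of the chosen partition splits given $S'$. Then $\Sigma_{T|S'}$ is $\approx_{6\epsilon}$ its block diagonal part for that split. Splitting repeatedly, $\Sigma_{T_v|S'}$ is $\approx_{6d\epsilon}$ a block diagonal matrix in which each block lies within one part. Also $I(T_v;X_0|S')\le I(X\cap V;X_0|S)\le J$. So (F1) gives $\Sigma_{T_v|S'\cup X_0}\approx_\epsilon\Sigma_{T_v|S'}$. By (F2) with $\delta=7d\epsilon$, each term of (\ref{chain}) is at most $196d^3\epsilon^2$. This proves (\ref{inv}).

\medskip\noindent\emph{Step 3: the search does not fail.} In a call $(V,S)$, let $S^*$ be a balanced separator of $V$ in $G$, and try $S_0=S^*\cap V$. Let $T\subseteq V\setminus S_0$, $|T|\le d$, meet two components of $G\setminus S^*$. Then $\Sigma_{T|S\cup S^*}$ is block diagonal for some bipartition of $T$. Apply (\ref{inv}) to a closed set containing $S\cup S^*\cup T$. It gives $I(T;S^*\setminus(V\cup S)\,|\,S\cup S_0)\le J$. Hence
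\[
\hat\Sigma_{T|S\cup S_0}\approx_\epsilon\Sigma_{T|S\cup S_0}\approx_\epsilon\Sigma_{T|S\cup S^*},
\]
and $T$ splits. So each part lies within one component of $G\setminus S^*$, and $S_0$ is admissible.

\medskip\noindent\emph{Step 4: the entries of $W\Sigma W^T$.} In this step use the inner product $a^T\Sigma b$. Let $a_v$ be the coefficient vector of the standardized population residual of $v$ on $\an(v)$. If $u\in\an(v)$, then $a_u\perp a_v$. If neither of $u\neq v$ is an ancestor of the other, some call puts them in different parts $V'$ and $V''$, with new conditioning set $S'$. Then $a_u$ is a combination of residuals given $S'$ of vertices in $V'$, and likewise $a_v$ for $V''$. Apply (\ref{inv}) to the call $(V',S')$ and a closed set containing $u$, $v$ and their ancestors. By (F1), $|\langle a_u,a_v\rangle|\le\sqrt{2J}$.

Write row $v$ of $W$ as $\hat a_v=\beta a_v+b$, with $\beta>0$ and $b$ supported on $\an(v)$. Under the estimated covariance, $\hat a_v$ has unit length and is orthogonal to $b$. So $\|\hat a_v\|^2\in[e^{-\epsilon},e^\epsilon]$ and $\|b\|^2=\langle\hat a_v,b\rangle\le C\epsilon\|b\|$. Hence $\|\hat a_v-a_v\|\le C\epsilon$. Every entry of $W\Sigma W^T-I_q$ is therefore at most $\sqrt{2J}+C\epsilon\le C\ell^{11/2}/\sqrt n\le\epsilon'$ in absolute value. \qed

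\section*{Appendix 2}

We use standard bounds for Gaussian quadratic forms (Laurent and Massart, 2000; Birg\'e, 2001). Let $Q=\sum_ia_i(\xi_i+b_i)^2$, where the $\xi_i$ are independent standard normal and $b_i=0$ whenever $a_i<0$. Put $\nu^2=\sum_ia_ib_i^2$. With probability at least $1-e^{-y}$,
\begin{equation}\label{tail}
Q\ge\EE Q-2\|a\|_2\sqrt y-2\|a\|_\infty y-\sqrt{8\|a\|_\infty\nu^2y}.
\end{equation}
Indeed, $\log\EE e^{-\theta(Q-\EE Q)}\le\theta^2(\|a\|_2^2+2\|a\|_\infty\nu^2)/(1-2\theta\|a\|_\infty)$ for $0<2\theta\|a\|_\infty<1$. If all $b_i=0$, applying (\ref{tail}) to $-Q$ bounds the upper tail.

\begin{proof}[Proof of Lemma \ref{test}]
By (\ref{jeff}), the eigenvalues $\gamma_i$ of $\Gamma$ satisfy $\sum_i(\gamma_i-1)^2/\gamma_i\le D$. So $\|\Gamma\|\le D+2$ and $\|\Gamma\|_F\le\sqrt q+D+1$. The statistic $Q$ has the form above, with
\[
\|a\|_2^2=r'\|\Gamma\|_F^2,\qquad\|a\|_\infty=\|\Gamma\|,\qquad\EE Q=\nu^2=\|MW^T\|_F^2 .
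\]
The same holds for $Q_v$, with $\Gamma_{vv}\le2$ in place of both norms of $\Gamma$ and with $\nu_v^2=\|(MW^T)_v\|^2$. If $M=0$, the upper tail bound and a union bound over $v$ give the level $2e^{-x}$.

Suppose next that $\nu_v^2>8c_2(x)$ for some $v$. By (\ref{tail}), with probability at least $1-e^{-y}$,
\[
Q_v\ge\nu_v^2-c_2(x)-4\nu_v\sqrt y\ge\nu_v^2/2-3c_2(x)>c_2(x).
\]
If there is no such $v$, then (\ref{signal}) gives
\[
\nu^2\ge(1-\delta)\|M\|_\Sigma^2-32\delta^{-1}h^8\epsilon'^2q\,c_2(x).
\]
By (\ref{tail}), with probability at least $1-e^{-y}$ we have $Q\ge(1-\delta)\nu^2-c_1(y)-2(D+2)y/\delta$. Since $h^8\epsilon'^2\le C\ell^{20}/n$, this exceeds $c_1(x)$ under (\ref{power}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
In a perfect ordering of $G$, the errors satisfy $e_v=e_{\pa(v)}\beta_v+\sigma_v\xi_v$ with independent standard normal $\xi_v$. Let $R$ contain all $m=n-pK$ residual rows, and put $m_v=m-|\pa(v)|$. Let $\mathrm{RSS}_v$ be the residual sum of squares of column $v$ of $R$ on the columns $\pa(v)$. Let $\mathrm{RSS}_{jv}$ be the same quantity for $Z_j$ stacked on $R$. Define
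\[
r_v=\frac{(m_v-2)\sigma_v^2}{\mathrm{RSS}_v},\qquad N_{jv}=\frac{\mathrm{RSS}_{jv}-\mathrm{RSS}_v}{\sigma_v^2},\qquad T_j=\sum_vr_vN_{jv}.
\]
The statistic $T_j$ does not involve the $\sigma_v$. Fix a small $\delta>0$, and take $x,y$ as in the proof of Theorem \ref{main}. Select $j$ if $T_j>Kq+2(1+\delta)\sqrt{Kqx}$, or if
\begin{equation}\label{lev}
Z_{j,\pa(v)}^TZ_{j,\pa(v)}\preceq\delta\,R_{\pa(v)}^TR_{\pa(v)}
\end{equation}
fails for some $v$.

Fix $j$ and put $M=\EE Z_j$. Let $\mu_v$ be $(M_v-M_{\pa(v)}\beta_v)/\sigma_v$ followed by $m$ zeros. Then $\sum_v\|\mu_v\|^2=\lambda_j$. Note that $\mathrm{RSS}_v$ arises from the stacked regression by adding the indicators of the first $K$ rows as regressors. So, given the earlier stacked columns, $\mathrm{RSS}_v/\sigma_v^2\sim\chi^2_{m_v}$ and $N_{jv}\sim\chi_K^2(\lambda_{jv})$ are independent. Here $\lambda_{jv}$ is the squared distance from $\mu_v$ to the span of the stacked parent columns. If (\ref{lev}) holds, then $\lambda_{jv}\ge(1-\delta)\|\mu_v\|^2$.

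The $r_v$ are therefore independent, with mean one and variance $2/(m_v-4)$, and they do not depend on $j$. Since $\log q=o(n)$ and $K=o(n)$,
\[
\max_v|r_v-1|=o_P(1),\qquad K\sum_vr_v=Kq+o_P(\sqrt{Kq}).
\]
Each $r_v$ is independent of the earlier columns and of $N_{jv}$. So conditioning on all the $r_v$ leaves the above conditional laws of the $N_{jv}$ unchanged. We condition on them.

If $j\notin\bt$, the $N_{jv}$ are independent $\chi_K^2$ variables. As $x=o(Kq)$, the statistic $T_j$ exceeds its threshold with probability at most $e^{-x}$, outside one event of vanishing probability determined by the $r_v$. Also, by (\ref{sv}) and $K+w+\log(pq)=o(n)$, with probability tending to one (\ref{lev}) holds for all $v$ and all $j\notin\bt$.

If $j\in\bt$, use the bound $\log\EE e^{-\theta\chi_K^2(\lambda)}\le-\theta(K+\lambda)+\theta^2(K+2\lambda)$ successively in $v$. By Markov's inequality, with probability at least $1-e^{-y}$,
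\[
T_j\ge\sum_vr_v(K+\lambda_{jv})-\theta\sum_vr_v^2(K+2\lambda_{jv})-y/\theta .
\]
Take $\theta=\sqrt{y/(Kq)}\to0$. Then either (\ref{lev}) fails, or
\[
T_j\ge Kq+(1-\delta-o(1))\lambda_j-(2+o(1))\sqrt{Kqy}.
\]
For small $\delta$, covariate $j$ is selected in both cases. The total error is at most $pe^{-x}+se^{-y}+o(1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{largep}]
Multiply $Y$ and $U$ on the left by an independent, uniformly distributed orthogonal matrix. Model (\ref{model}) still holds. Divide the rows into a first half of size $n_1=\lfloor n/2\rfloor$ and a second half.

\emph{The first half.} For $|T|\le2h$, choose $|\ba|\le s$ to minimize the determinant of $Y_T^T(I-P_{\ba})Y_T/n_1$, computed in this half. Call the resulting matrix $\hat\Sigma_T$. For every $\ba$,
\[
Y_T^T(I-P_{\ba})Y_T\succeq E_T^TE_T-E_T^TP_{\ba\cup\bt}E_T,\qquad Y_T^T(I-P_{\bt})Y_T\preceq E_T^TE_T .
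\]
By (\ref{sv}), with probability tending to one, for all $T$ and $\ba$,
\[
E_T^TE_T/n_1\approx_{C\ell/\sqrt n}\Sigma_T,\qquad E_T^TP_{\ba\cup\bt}E_T\preceq C(sK+s\log p+\ell^2)\Sigma_T .
\]
So, with $\epsilon_1=C\ell/\sqrt n$, the eigenvalues of $\Sigma_T^{-1}\hat\Sigma_T$ are at least $e^{-\epsilon_1}$ and have product at most $e^{|T|\epsilon_1}$. Hence $\hat\Sigma_T\approx_{4h\epsilon_1}\Sigma_T$. As $4h\epsilon_1\le\epsilon$, Lemma \ref{local} applies to the matrix $W$ built from these estimates.

\emph{The second half retains the signal.} Fix $\ba$ and a vector $f$ orthogonal to the span of the original $U_j$, $j\in\ba$. Discarding the first half amounts to adding a uniformly random $n_1$-dimensional subspace to the regressors. The fraction of $\|f\|^2$ left unexplained is $\mathrm{Beta}((n'-n_1)/2,n_1/2)$, where $n'\ge n-\sqrt n$. It is below $1/4$ with probability at most $e^{-cn}$. Apply this to the columns of $(I_n-P_{\ba})UB\Sigma^{-1/2}$. By Markov's inequality, at least $1/8$ of their total squared norm is retained, except with probability $2e^{-cn}$. There are at most $e^{2\sqrt n}$ models, so this holds for all of them with probability tending to one.

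\emph{Selection.} Work in the second half. Call $\ba$, $|\ba|\le s$, \emph{adequate} if $\Phi_x(Z,R)$ accepts for every $\bb\supset\ba$ with $1\le i=|\bb\setminus\ba|\le s$. Here $x=4i\log p$, and $Z$ and $R$ are the coordinates of $Y$ in the ranges of $P_{\bb}-P_{\ba}$ and $I-P_{\bb}$. Output an adequate model of smallest size, if there is one.

By Lemma \ref{test}, $\bt$ fails to be adequate with probability at most $\sum_{i\ge1}2p^{-3i}\to0$. Let $\ba\ne\bt$ with $|\ba|\le|\bt|$, and put $i=|\bt\setminus\ba|\ge1$. There are at most $p^{3i}$ such models for each $i$. For $\bb=\ba\cup\bt$, the matrix $R$ has mean zero, $r\le iK\le m$ and $\|\EE Z\|_\Sigma^2\ge i\rho/8$. So (\ref{power}) holds with $y=x$ and $\delta=1/2$. The probability that any such $\ba$ is adequate is at most $\sum_{i\ge1}p^{-i}\to0$.
\end{proof}

\section*{Appendix 3}

Let $\lambda_{\min}\le1\le\lambda_{\max}$ be the extreme eigenvalues of $U^TU$. Then $\lambda_j\ge\lambda_{\min}\|B_j\|_\Sigma^2$.

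\begin{proof}[Proof of Lemma \ref{oracle}]
The argument is standard; compare Butucea et al.\ (2023). As $\Sigma$ is known, we may take $\Sigma=I_q$. The least squares estimate is sufficient. Since $(U^TU)^{-1}\succeq I/\lambda_{\max}$, it can be simulated from $X=\sqrt{\lambda_{\max}}B+\Xi$, where $\Xi$ is standard Gaussian. So we may suppose that $X$ is observed.

Draw $\bt$ uniformly among sets of size $s$. For $j\in\bt$, draw $\sqrt{\lambda_{\max}}B_j$ uniformly from the sphere of squared radius $\lambda=(1-\eta)\rho_0$. Then $\lambda_j\ge\rho$. The likelihood ratio of block $j$ increases with $\|X_j\|_F^2$, so the Bayes rule selects the $s$ blocks of largest norm.

With $N=Kq$, these squared norms are independent $\chi_N^2$ or $\chi_N^2(\lambda)$ variables, and $\lambda=o(N)$. If $x\to\infty$ and $x=o(N)$, the G\"artner--Ellis theorem shows that each of these variables deviates from its mean by $2\sqrt{Nx}$, in either given direction, with probability $e^{-(1+o(1))x}$. Hence, with probability tending to one,
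\begin{align*}
\max_{j\notin\bt}\|X_j\|_F^2&>N+(2-\eta)\sqrt{N\log p},\\
\min_{j\in\bt}\|X_j\|_F^2&<N+\lambda-(2-\eta)\sqrt{N\log s}+\eta\rho_0/4 .
\end{align*}
Along subsequences with bounded $s$, the second line follows from Chebyshev's inequality instead. The first right side exceeds the second by $\eta\rho_0/4$, so the Bayes rule errs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hub}]
\emph{The prior.} Call the first $\lfloor q/2\rfloor$ responses \emph{candidates} and the others \emph{followers}. Each candidate $u$ is independently a hub ($\zeta_u=1$) with probability $q^{-1/2}$. Let $H$ be the number of hubs. Each follower independently attaches to any given hub with probability $1/(\sqrt q+H)$, and otherwise stays isolated.

Fix $j$. For each candidate draw independent uniform signs $\sigma_u\in\{\pm1\}^K$, and put $\mu_u=K^{-1/4}U_j\sigma_u$. Let $F_u$ and $\xi_v$ be independent $N_n(0,I_n)$ vectors, and let $\theta^2=1/(4n)$. The columns of the data are
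\[
Y_u=F_u+\zeta_u\mu_u\quad\text{for a candidate},\qquad Y_v=\theta F_u+\xi_v\quad\text{for a follower of }u,
\]
and $Y_v=\xi_v$ for an isolated follower. Denote the resulting mixture law of $Y$ by $\mathbb P_j$.

Given the hubs, signs and attachments, this is model (\ref{model}). The graph is a union of stars, and only $B_j$ can be nonzero. For any $b\in\mathbb R^q$, the form $b^T\Sigma^{-1}b$ is at least $\sum(b_v-\theta b_u)^2$, summed over the attached pairs. The columns of $B_j$ vanish at the followers and have squared norm $\sqrt K$ at the hubs. So each attached follower adds $\theta^2\sqrt K$ to $\|B_j\|_\Sigma^2$. Since $H/\sqrt q\to1/2$ in probability, there are $(1+o_P(1))q/6$ attached followers. With prior probability tending to one, therefore, $\bt=\{j\}$ and
\[
\lambda_j\ge\frac1{\kappa_U}\cdot\frac q8\cdot\frac{\sqrt K}{4n}\ge\rho .
\]

\emph{A common reference law.} In the followers' columns only, replace $F_u$ by $\bar F_u=F_u1\{\|F_u\|^2\le4n\}$. The new law $\bar{\mathbb P}_j$ is within $qe^{-n/2}\to0$ of $\mathbb P_j$ in total variation. Let $\mathcal Y$ be the collection of follower columns. Its law under $\bar{\mathbb P}_j$ does not depend on $j$. Let $\mathbb Q$ give $\mathcal Y$ this law, and make the candidate columns independent of it and of each other, with the standard Gaussian density $\phi$. We claim that
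\begin{equation}\label{kl}
\KL(\bar{\mathbb P}_j\,\|\,\mathbb Q)\le13 .
\end{equation}

Let $\mathcal G_u$ be generated by $(\zeta_{u'},\sigma_{u'},F_{u'})$ for all candidates $u'\ne u$. It determines the other candidate columns. By the chain rule and convexity,
\begin{equation}\label{klsum}
\KL(\bar{\mathbb P}_j\|\mathbb Q)\le\sum_u\EE\,\KL\big(\mathrm{law}(Y_u\mid\mathcal Y,\mathcal G_u)\,\big\|\,\phi\big).
\end{equation}
Fix $u$ and condition on $\mathcal G_u$. Let $H'$ be the number of other hubs. If $\zeta_u=0$, the followers are i.i.d.\ with a density $f_0\ge\phi\sqrt q/(\sqrt q+H')$, and $(Y_u,\mathcal Y)$ has density
\[
\pi_0=\phi(z)\prod_vf_0(y_v).
\]
If $\zeta_u=1$ and $F_u=F$, the followers are i.i.d.\ with density
\[
f_F=(1-\alpha)f_0+\alpha\,\phi(\cdot-\theta\bar F),\qquad\alpha=\frac1{\sqrt q+H'+1}.
\]
So given $\zeta_u=1$, the pair $(Y_u,\mathcal Y)$ has density $\pi_1=\EE_{\mu}\big[\phi(z-\mu)\prod_vf_{z-\mu}(y_v)\big]$, where $\mu$ is distributed as $\mu_u$. For every $F$,
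\[
\chi^2(f_F\|f_0)\le\alpha^2\,\frac{\sqrt q+H'}{\sqrt q}\,e^{\theta^2\|\bar F\|^2}\le\frac eq .
\]
By the Cauchy--Schwarz inequality, $\int f_Ff_{F'}/f_0\le1+e/q$ for all $F$ and $F'$. With $\mu'$ an independent copy of $\mu$, it follows that
\[
\int\frac{\pi_1^2}{\pi_0}\le\Big(1+\frac eq\Big)^q\,\EE e^{\langle\mu,\mu'\rangle}\le e^e\cosh^K(K^{-1/2})\le e^{e+1/2}<25 .
\]
The density of $(Y_u,\mathcal Y)$ given $\mathcal G_u$ is $(1-q^{-1/2})\pi_0+q^{-1/2}\pi_1$. Its $\chi^2$ divergence from $\pi_0$, and hence its Kullback--Leibler divergence, is at most $25/q$. By the chain rule this also bounds term $u$ of (\ref{klsum}). Summing over at most $q/2$ candidates proves (\ref{kl}).

By Fano's inequality, every selector satisfies
\[
\frac1p\sum_{j=1}^p\bar{\mathbb P}_j(\tilde\bt=\{j\})\le\frac{13+\log2}{\log p}\to0 .
\]
Passing back to $\mathbb P_j$ and restricting the prior to the parameter class changes this average by $o(1)$.
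\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
We first realize a complete graph as a minor of $G$; Kelner et al.\ (2021) also transfer lower bounds through minors. Let $k=n+2$. Take vertices $(a,b)$ for $1\le a\ne b\le k$. Join $(a,b)$ to $(b,a)$, and for each $a$ join the vertices $(a,\cdot)$ in a path. Any further responses are isolated standard noise. The maximum degree is three.

Let $f_a$ be the first coordinate on path $a$. For a positive definite $k\times k$ matrix $\Theta$, consider the precision matrix with quadratic form
\[
L\sum_{\text{path edges }uv}(y_u-y_v)^2+\sum_a\Theta_{aa}f_a^2+2\sum_{a<b}\Theta_{ab}\,y_{(a,b)}y_{(b,a)} .
\]
Use as coordinates the $f_a$ and the path increments multiplied by $\sqrt L$. As $L\to\infty$, this matrix converges to $\Theta\oplus I$, uniformly over compact sets of $\Theta$. In particular it is positive definite for large $L$. Take means that are constant along each path. Then the signals converge, and the laws converge in total variation, to those of $k$ responses with precision $\Theta$ together with independent noise. So it suffices to treat $k$ responses with an unrestricted covariance and signal $2\rho$.

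Choose $u_j$ in the range of $U_j$ with $\|(I_n-P_{-j})u_j\|^2=2\rho$. Draw $z$ uniformly from the unit sphere of $\mathbb R^k$. Take mean $\sqrt\delta\,u_jz^T$ and covariance $I_k-(1-\delta)zz^T$. Then $\bt=\{j\}$ and $\lambda_j=2\rho$.

Because $k=n+2$, for a fixed $n\times k$ matrix $Y$ of full rank, $Yz$ is uniform on the ellipsoid $\mathcal E_Y=\{Yb:\|b\|\le1\}$. Let $\omega\sim N_n(\sqrt\delta\,u_j,\delta I_n)$ have density $\psi_\delta$. The density of the mixture with respect to a standard Gaussian matrix is
\[
\EE_z\frac{\psi_\delta(Yz)}{\phi(Yz)}=\EE_\omega\frac{1\{\omega\in\mathcal E_Y\}}{\phi(\omega)\operatorname{vol}(\mathcal E_Y)}\ \longrightarrow\ \frac1{\phi(0)\operatorname{vol}(\mathcal E_Y)}\qquad(\delta\to0).
\]
The limit is a probability density. Indeed, for standard Gaussian $Y$ we have $Yz\sim N_n(0,I_n)$, so $\EE_Y[1\{\omega\in\mathcal E_Y\}/\operatorname{vol}(\mathcal E_Y)]=\phi(\omega)$ for almost every $\omega$. Letting $\omega\to0$ along a ray and using monotone convergence gives the claim.

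By Scheff\'e's lemma, the $p$ mixtures converge in total variation to one law that does not depend on $j$. No selector can therefore have worst case success probability above $1/p$.
\end{proof}

\end{document}
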